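# Item Calibration Without Scale Drift From Three-Item Tests and Bounded Item Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract**

An item bank that is replenished online calibrates each generation of items against earlier ones, whose parameters are themselves estimates. We ask whether a fixed accuracy can be guaranteed forever when neither test length nor item exposure is allowed to grow. For the three-parameter logistic model we show that it can. In the proposed design, each examinee answers at most three items and each item is shown $O(d^{-2}\log(2/\alpha))$ times. Every item ever written is estimated to within $d$ on the original scale with probability at least $1-\alpha$. The distributions of abilities and item parameters are unknown and may change arbitrarily over time, subject only to boundedness and a spread condition. The main step is a proof that the ability scale is stably identified when both kinds of units have boundedly many responses. We also show that the exposure has the optimal order and that no procedure with a bounded item shelf life has this guarantee.

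## Introduction

Items in an adaptive test wear out and must be replaced. Following Jones and Jin (1994) and Chang and Lu (2010), Chang (2012) gave a sequential procedure that calibrates a new three-parameter logistic (3PL) item to a prescribed accuracy. Its guarantee assumes that the errors in the ability estimates are centered and tend to zero. This calls for ever longer tests made of items whose parameters are known. In a running program the tests are short, and the operational items come from earlier calibrations of finite accuracy. Errors are therefore passed from one generation to the next. The phenomenon is known as scale drift (Stocking, 1988). Guo (2010) and Battauz (2013) computed the error accumulated along a chain of links, and Haberman (2010) gave lower bounds on linking error. Jewsbury, Nydick, Liao and Chen (2026) describe a recent method for continuously evolving banks.

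When test length and exposure are both bounded, no individual ability or item parameter can be estimated consistently. This is the problem of Neyman and Scott (1948) on both sides of the response matrix. Any fixed bias in a link can accumulate without limit over the generations, so making the bias small is not enough. The available theory requires at least one side to be observed many times, or restricts the populations. Conditional and semiparametric methods let the number of responses to each item diverge (Andersen, 1970; see Cui and Xu, 2026, for identifiability with flexible latent distributions). Joint estimation lets both numbers diverge (Haberman, 1977; Douglas, 1997; Chen, Li, Ouyang and Xu, 2023). Identification from networks of bounded size is known when there are finitely many latent types (Allman, Matias and Rhodes, 2011; Jochmans, 2024).

We show that consistent linking is possible with both numbers bounded and both populations nonparametric. Moreover, the linking errors can be made summable over infinitely many generations, so a fixed-accuracy guarantee survives unlimited replenishment. To our knowledge, neither statement was known. Two ideas come from the study of networks. We estimate from the frequencies of trees, as in Bickel, Chen and Levina (2011), and we use paths to imitate a vertex of high degree, as in the contractors of Lovász and Szegedy (2009). The new ingredient is a recursion that squares the error of such an imitation without raising any degree.

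The next section describes the model and the design. We then state the identification theorem, the accuracy guarantee and the lower bounds, and close with a discussion. All proofs are in the appendix.

## Sequential Design and Estimation

**Design Issues of a Replenished Item Bank**

Under the 3PL model, an examinee of ability $\theta$ answers an item with parameters $\gamma=(a,b,c)$ incorrectly with probability

$$Q(\theta;\gamma)=\frac{1-c}{1+\exp\{a(\theta-b)\}}. \tag{1}$$

We call the time between the writing of two consecutive items a *day*. The item written on day $t$ has parameters $\gamma_t$ drawn from a distribution $F_t$. The examinees of day $t$ have abilities drawn from $G_t$ and are tested only on that day. All draws are independent and unobserved, and the responses are independent given the draws. The distributions are unknown, and those of different days need not be related.

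The program opens with finitely many start-up days $t\le0$, on which $G_t=G_0$. The *original scale* is fixed by the usual convention that $G_0$ has mean 0 and variance 1. No item is calibrated in advance. A procedure chooses the number of start-up days and the number of examinees used per day. The *shelf life* of an item is the number of days from its writing to its last use.

**Selecting Examinees and Items for Linking**

Suppose two examinee populations $H_1,H_2$ are to be linked through items from a population $F$. Write

$$\mathfrak m=(F,H_1,H_2),\qquad G=\tfrac12(H_1+H_2),\qquad u(\theta)=\int Q(\theta;\gamma)\,dF(\gamma).$$

A *response tree* is a finite rooted tree with examinees at even depths and items at odd depths. Each edge is one response. The tree is *$N$-admissible* if every examinee has degree at most 3 and every item has degree at most $N$.

Draw the root from $H_i$, the other examinees from $G$ and the items from $F$, all independently. Let $p_{\tau,i}(\mathfrak m)$ be the probability that every response on the tree $\tau$ is incorrect. It can be estimated from disjoint copies of $\tau$. Deeper trees carry more information about the populations while asking nothing more of any single examinee or item.

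**Selecting Examinees for Estimating Item Parameters**

Let an examinee from $H_1$ answer an item $\gamma$ and two companion items drawn from $F$. The probability of failing $\gamma$ and the first $k$ companions is

$$\Lambda_k(\gamma)=\int Q(\theta;\gamma)\,u(\theta)^k\,dH_1(\theta),\qquad k=0,1,2. \tag{2}$$

These three numbers determine $\gamma$ (Lemma 5). Thus an item can be calibrated without estimating any ability, once $u$ and $H_1$ are known on the original scale.

**The Iterative Procedure**

Divide the days into periods $g=0,1,2,\dots$ of lengths $n_0\le n_1\le\cdots$. Periods 0 and 1 form the start-up. Let $F^{(g)}$ and $H^{(g)}$ be the averages of $F_t$ and $G_t$ over period $g$. For a distribution $H$, define the affine map $A_H(z)=\operatorname{mean}(H)+\operatorname{sd}(H)z$, and put $A_g=A_{H^{(g)}}$. Then $A_1$ is the identity, and we set $\hat A_1=A_1$.

Each day supplies $\lambda$ calibration examinees and two linking examinees, one for each linking sample that involves that day. The integers $\lambda,N_0,n_g$ and the class $\mathcal M$ are specified in the next section. For $g=0,1,2,\dots$, the items of period $g$ are processed as follows.

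**Step (1) Linking sample:** Put $M_g=\lfloor(\log n_g)/50\rfloor$. For each $N_0$-admissible tree $\tau$ with at most $M_g$ edges and each $i\in\{1,2\}$, administer $\lceil n_g^{1/4}\rceil$ copies of $\tau$. The root comes from period $g+i$. Every other examinee comes from period $g+1$ or $g+2$ according to a fair coin. Within a period, items and linking examinees are chosen at random without replacement. Let $\hat p_{\tau,i}$ be the fraction of copies with no correct response.

**Step (2) Calibration sample:** Put the items in a random cyclic order. Assign to each item $\lambda$ calibration examinees of period $g+1$, at random without replacement. The $l$th examinee of the item in position $j$ also answers the companions in positions $j+2l-1$ and $j+2l$. For item $t$, let $W_t\in[0,1]^3$ record the frequencies of the three events in (2).

**Step (3) Updating the scale:** Choose $\tilde{\mathfrak m}=(\tilde F,\tilde H_1,\tilde H_2)\in\mathcal M$ to minimize $\max_{\tau,i}|p_{\tau,i}(\tilde{\mathfrak m})-\hat p_{\tau,i}|$. Set

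$$\psi_g=\hat A_{g+1}\circ A_{\tilde H_1}^{-1},\qquad \hat A_{g+2}=\psi_g\circ A_{\tilde H_2}.$$

**Step (4) Estimation:** Put $\tilde u=\int Q\,d\tilde F$ and $\hat\Lambda_k(\gamma)=\int Q(\psi_g(\theta);\gamma)\tilde u(\theta)^k\,d\tilde H_1(\theta)$. Let $\hat\gamma_t$ minimize $\|\hat\Lambda(\gamma)-W_t\|$ over the parameter set $\Gamma$. The procedure makes no further use of these items.

## Asymptotic Properties of the Estimates

**Identification of the Scale Under Bounded Exposure**

Fix known constants $0<a_0<a_1$, $B>1$, $0\le\bar c<1$ and $\kappa>0$. We assume that, for every $t$,

(C1) $G_t$ is supported on $\Theta=[-B,B]$ and $F_t$ on $\Gamma=[a_0,a_1]\times[-B,B]\times[0,\bar c]$, and

(C2) $G_t$ dominates $\kappa$ times Lebesgue measure on some interval of length $\kappa$, and the $(a,b)$-marginal of $F_t$ dominates $\kappa$ times Lebesgue measure on some axis-parallel square of side $\kappa$.

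The interval and the square are unknown and may move from day to day. No smoothness is assumed. Condition (C2) asks that examinees differ in ability and that items differ in difficulty and discrimination. Some such condition is needed: when all discriminations are equal, the 3PL model admits nonlinear changes of scale (Maris and Bechger, 2009).

Each interval or square in (C2) contains a cell of a fixed grid of mesh $\kappa/2$. By the pigeonhole principle, every average of such distributions satisfies (C2) with a smaller constant $\kappa'$. Let $\mathcal M$ be the set of triples $(F,H_1,H_2)$ that satisfy (C1), and (C2) with $\kappa'$. It is weakly compact, so the minimum in Step (3) is attained.

From now on, constants depend only on $a_0,a_1,B,\bar c,\kappa$. A tilde marks a quantity computed under $\tilde{\mathfrak m}$.

**Theorem 1.** *Let $\mathfrak m,\tilde{\mathfrak m}\in\mathcal M$.*

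*(i) If $p_{\tau,i}(\mathfrak m)=p_{\tau,i}(\tilde{\mathfrak m})$ for all 8-admissible trees and $i=1,2$, then a single increasing affine map carries $H_1$ to $\tilde H_1$ and $H_2$ to $\tilde H_2$.*

*(ii) There are constants $N_0$, $C$ and $\beta\in(0,1)$ with the following property. Suppose that $M\ge C$ and that $|p_{\tau,i}(\mathfrak m)-p_{\tau,i}(\tilde{\mathfrak m})|\le e^{-M}$ for $i=1,2$ and all $N_0$-admissible trees with at most $M$ edges. Then there is an increasing affine map $\phi$, with the coefficients of $\phi$ and $\phi^{-1}$ bounded by $C$, such that*

$$\sup_\Theta|\tilde u-u\circ\phi^{-1}|\le e^{-M^\beta},\qquad \Big|\int f\,dH_i-\int f\circ\phi^{-1}\,d\tilde H_i\Big|\le e^{-M^\beta} \tag{3}$$

*for $i=1,2$ and every $f$ that is holomorphic with $|f(\theta)|\le1+|\theta|^2$ in the strip $|\operatorname{Im}\theta|<1/a_1$.*

The degree bounds in (ii) do not depend on $M$. A period of $n$ days allows $M$ to be of order $\log n$. The error of one link therefore decreases faster than any power of $1/\log n$.

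**Estimation Accuracy Over an Unlimited Horizon**

Given $d,\alpha\in(0,1)$, take

$$\lambda=\lceil C_*d^{-2}\log(2/\alpha)\rceil,\qquad g_0=\lceil C_*/(d\alpha)\rceil,\qquad n_g=\big\lceil\exp\{100\,(2\log(g+g_0))^{1/\beta}\}\big\rceil. \tag{4}$$

We measure affine maps by the Euclidean norm of their two coefficients.

**Theorem 2.** *There is a constant $C_*$ such that the following hold for all $d,\alpha\in(0,1)$ and all sequences $(F_t,G_t)$ that satisfy (C1) and (C2).*

*(i) Every examinee answers at most three items, and every item is shown at most $3\lambda+N_0$ times. The item written on day $t$ is estimated and used for the last time by day $t+o(t)$.*

*(ii) $P\big(\sup_{g\ge1}\|\hat A_g-A_g\|\le d\big)\ge1-\alpha$, and the scale error $\hat A_g\circ A_g^{-1}$ converges almost surely.*

*(iii) $P(\|\hat\gamma_t-\gamma_t\|\le d)\ge1-\alpha$ for every $t$.*

Part (ii) says that the means and standard deviations of all future cohorts are recovered simultaneously on the original scale. Part (iii) is a fixed-size confidence guarantee. It holds for each fixed $d$, and it does not weaken as generations of items pass.

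**Necessary Resources**

The last result applies to all procedures, including adaptive and randomized ones.

**Theorem 3.** *Let $B\ge3$ and let $\kappa$ be sufficiently small. Suppose that a procedure shows each item at most $N$ times and has property (iii) of Theorem 2 for all sequences satisfying (C1) and (C2), where $d<\frac12\min(1,a_1-a_0)$ and $\alpha<1/8$. Then:*

*(i) $N\ge C^{-1}d^{-2}\log\{1/(8\alpha)\}$.*

*(ii) Some examinees must answer more than one item.*

*(iii) If the shelf life of item $t$ is at most $L(t)$, where $L$ is nondecreasing with positive integer values, then $\sum_{t\ge1}L(t)^{-2}<\infty$.*

Thus the exposure in Theorem 2 has the optimal order. Part (iii), which is in the spirit of Haberman (2010), shows that shelf lives of order $\sqrt t$ are too short, however long the tests are.

## Discussion

Limits on test length and item exposure do not by themselves force a scale to drift. The scale can be carried by populations of items and examinees, none of whose members is ever measured exactly. Shelf life has to grow, but it can remain a vanishing fraction of the age of the program. The linking samples also use a vanishing fraction of the items and examinees. Additional operational responses can be collected alongside the design without affecting it.

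These results establish what is possible and are not yet a practical recipe. Some constants come from compactness arguments, the start-up in (4) is long, and we make no claim about the computational cost of Step (3). For these reasons no numerical study is reported. We have also assumed that an item's parameters stay fixed during its shelf life.

Two questions remain open. We do not know whether two items per examinee suffice. We also do not know the shortest possible shelf life, which lies between the bounds of Theorems 3 (iii) and 2 (i).

## Appendix A: Proofs

The constant $C$ may change from line to line.

**Preliminaries**

Put $x=1/(1+e^{-ab})$ and

$$s(\theta)=s(\theta;a,x)=\frac{x}{x+(1-x)e^{a\theta}},$$

so that $Q=(1-c)s$. The pair $(a,x)$ lies in the rectangle $\Delta=[a_0,a_1]\times[x_0,1-x_0]$, where $x_0=1/(1+e^{a_1B})$. For $(a,x)\in\Delta$ we have $|s|\le1$ on the strip $|\operatorname{Im}\theta|\le\pi/(2a_1)$. For $|w|<1$, geometric series give

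$$s(\theta;a,x)=\sum_{l\ge0}x(1-x)^lw^l\quad\text{when } w=1-e^{a\theta}, \tag{A1}$$

$$s\big(\theta;a_0,\tfrac1{2-w}\big)=\sum_{l\ge0}y(1-y)^lw^l\quad\text{when } y=\frac1{1+e^{a_0\theta}},\ \theta\in\mathbb R. \tag{A2}$$

Let $e_{il}(a,x)$ be the product of the Chebyshev polynomials $T_i$ and $T_l$, rescaled to the two sides of $\Delta$. Let $V_\rho$ be the product of the open Bernstein ellipses of parameter $\rho>1$ around those sides. We use two classical facts.

(F1) If $h=\sum h_{il}e_{il}$ is holomorphic on $V_\rho$, then $|h_{il}|\le4\sup_\Delta|h|$ and $|h_{il}|\le4\rho^{-i-l}\sup_{V_\rho}|h|$. In one variable, let a function be holomorphic and bounded by 1 on a fixed neighborhood of a compact interval. Then, for each $k\ge1$, it is within $e^{-k}$ on that interval of a polynomial of degree at most $Ck$ whose absolute coefficients sum to at most $e^{Ck}$. Both follow from Bernstein's coefficient bound (Trefethen, 2013, Chapter 8).

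(F2) Let $U\subset\mathbb C^D$ be a product of bounded convex open sets, let $Z\subset U$ be compact, and let $I\subset Z\cap\mathbb R^D$ be a cube of side $\ell$. There are $C$ and $\vartheta>0$, depending only on $U,Z,\ell$, such that every holomorphic $f$ on $U$ satisfies

$$\sup_Z|f|\le C\|f\|_{L^2(I)}^{\vartheta}\|f\|_{L^2(U)}^{1-\vartheta}.$$

To see this, pass from $L^2$ norms to supremum norms by Cauchy's estimates. Then apply the two-constants theorem (Ransford, 1995, Section 4.3) in one variable at a time.

**Lemma 1.** *Let $U,Z,\ell$ be as in (F2), with $U$ invariant under conjugation. Let $\nu$ be a positive measure of mass at most 1 on $Z\cap\mathbb R^D$ that dominates $\omega$ times Lebesgue measure on a cube of side $\ell$. For $z\in Z$ and $\varepsilon\in(0,1)$, there is a holomorphic $q$ on $U$ with $\sup_Z|q|\le C\omega^{-1}\varepsilon^{-C}$ such that*

$$\Big|\int fq\,d\nu-f(z)\Big|\le\varepsilon\sup_U|f|\quad\text{for all holomorphic } f \text{ on } U.$$

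*Here $C$ depends only on $U,Z,\ell$.*

*Proof.* We use Tikhonov regularization in the Hilbert space of square-integrable holomorphic functions on $U$. Let $k_z$ represent evaluation at $z$. Define the positive operator $\mathcal T$ by $\langle\mathcal Tf,f_1\rangle=\int f\bar f_1\,d\nu$. For $\xi>0$, put $q_0=(\mathcal T+\xi)^{-1}k_z$ and $f_\xi=\xi(\mathcal T+\xi)^{-1}f$. Then $\|q_0\|\le C/\xi$ and

$$f(z)-\int f\bar q_0\,d\nu=f_\xi(z).$$

The spectral theorem gives $\|f_\xi\|\le\|f\|$ and $\int|f_\xi|^2d\nu\le\xi\|f\|^2$. By (F2), $|f_\xi(z)|\le C(\xi/\omega)^{\vartheta/2}\sup_U|f|$. Take $\xi=\omega(\varepsilon/C)^{2/\vartheta}$ and $q(z')=\overline{q_0(\bar z')}$. ∎

**What Three Exposures of an Item Can Represent**

Put $r=1/a_1$ and $Z=\{|\operatorname{Re}z|\le R+r,\ |\operatorname{Im}z|\le r\}$. A *trilinear form* is a function of $(a,x)$ given by a finite sum $\sum_j\mu_js(z_{j1})s(z_{j2})s(z_{j3})$ with nodes in $Z$. Its *mass* is $\sum_j|\mu_j|$. Bilinear forms are defined in the same way. Integrals over the nodes may be replaced by Riemann sums, with arbitrarily small error on $\Delta$.

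**Lemma 2.** *There is a constant $R>B$ such that, for all $K\ge1$ and $i,l\le K$, the function $x\,e_{il}(a,x)$ is within $Ce^{-K}$ on $\Delta$ of a trilinear form of mass at most $e^{CK}$.*

*Proof.* By (A1) and the residue theorem,

$$x(1-x)^l=\frac1{2\pi \mathrm i}\oint_{|z|=r}s(z)\,\frac{-ae^{az}}{(1-e^{az})^{l+1}}\,dz.$$

Hence $x\,e_{il}=\oint_{|z|=r}s(z)\chi_z(a)\,dz$, where $\chi_z$ is holomorphic and bounded by $e^{CK}$ on a fixed neighborhood of $[a_0,a_1]$. Apply (F1) to $a^{1-2K}\chi_z(a)$ as a function of $a^2$. This gives

$$\Big|\chi_z(a)-\sum_{K\le j\le C_1K}b_j(z)a^{2j-1}\Big|\le e^{-K},\qquad\sum_j|b_j(z)|\le e^{C_1K}, \tag{A3}$$

where $C_1$ does not depend on $R$. It remains to represent high odd powers of $a$ by bilinear forms.

We have $s(\theta)-s(\theta+\delta)=(e^{a\delta}-1)s(\theta+\delta)\{1-s(\theta)\}$. The integral of the left side over $\mathbb R$ is $\delta$. Therefore, for $|\delta|\le r$,

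$$\int_{-R}^Rs(\theta+\delta)s(\theta)\,d\theta=-\frac{\delta}{e^{a\delta}-1}+E(\delta),$$

where

$$E(\delta)=\int_{-R}^Rs(\theta)\,d\theta+\int_0^\delta\{s(R+w)-s(-R+w)\}\,dw+\int_{|\theta|>R}s(\theta+\delta)\{1-s(\theta)\}\,d\theta.$$

Suppose $a_0R/2\ge a_1B+1$. Then $s$ is holomorphic and bounded by 2 on $|\operatorname{Re}z|\ge R/2$, and the last integrand decays exponentially. So $E$ extends holomorphically to $|\delta|\le R/2$, where $|E|\le CR$ with $C$ independent of $R$.

The coefficient of $\delta^{2j}$ in $\delta/(e^{a\delta}-1)$ is $B_{2j}a^{2j-1}/(2j)!$, and the Bernoulli numbers satisfy $|B_{2j}|/(2j)!\ge2(2\pi)^{-2j}$. Extract this coefficient by Cauchy's formula on $|\delta|=r$, and bound the coefficient of $E$ on $|\delta|=R/2$. It follows that $a^{2j-1}$ is within $CR(4\pi/R)^{2j}$ of a bilinear form of mass at most $R(2\pi/r)^{2j}$.

For $j\ge K$ and $R\ge4\pi$, this error is at most $C(16\pi^2/R)^K$. Fix $R$ so large that also $16\pi^2/R\le e^{-C_1-1}$. Substitution into (A3) and then into the contour integral proves the lemma. ∎

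From now on $R$ and $Z$ are fixed. Put $U=\{|\operatorname{Re}z|<R+2r,\ |\operatorname{Im}z|<3r/2\}$. By compactness, there is $\rho_0>1$ such that $s$ and $1/x$ are holomorphic and bounded on $U\times V_{\rho_0}$.

**Approximation by Trees of Bounded Degree**

A *branch* is an admissible tree whose root has degree 0 or 1. Its value at $\theta$ is the probability that all its responses are incorrect, given that the root has ability $\theta$. This function is holomorphic and bounded by 1 on $U$.

A *branch polynomial* is a formal linear combination of branches, so it can be evaluated under any model. It has *size* at most $m$ if its branches have at most $m$ edges and its absolute coefficients sum to at most $e^m$. If $f_1,\dots,f_j$ are branch polynomials, then so is

$$\theta\mapsto\int Q(\theta;\gamma)\prod_{i=1}^j\Big\{\int Q(\theta';\gamma)f_i(\theta')\,dG(\theta')\Big\}\,dF(\gamma), \tag{A4}$$

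provided items of degree $j+1$ are allowed. This remains true if $f_i$ is replaced by $uf_i$, since the corresponding examinee then has degree at most 3.

**Lemma 3.** *Under every $\mathfrak m\in\mathcal M$, the 2-admissible branch polynomials are dense in $L^2(G)$.*

*Proof.* Let $\mathcal V$ be their closure, and let $\mathcal K$ be the operator (A4) with $j=1$. It is bounded and self-adjoint on $L^2(G)$.

Suppose $\mathcal Kf=0$. Then $\int s(\theta;a,x)f(\theta)\,dG(\theta)=0$ for $F$-almost every item. By (C2) and analyticity, this holds for all $(a,x)\in\Delta$. By (A2), $f$ is orthogonal to every $y(1-y)^l$, so $f=0$. Thus $\mathcal K$ is injective.

The space $\mathcal V$ is invariant under $\mathcal K$, and hence so is $\mathcal V^\perp$. If $f\in\mathcal V$, then $\mathcal K(uf)\in\mathcal V$. So $\mathcal K$ annihilates the component of $uf$ in $\mathcal V^\perp$, which shows that $uf\in\mathcal V$. Since $1\in\mathcal V$, all polynomials in $u$ belong to $\mathcal V$. They are dense because $u$ is continuous and strictly decreasing. ∎

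Let $\mathcal H$ be the set of functions that are holomorphic and bounded by 1 in the interior of $Z$.

**Lemma 4.** *There are constants $N_0\ge8$ and $p\ge1$ with the following property. Under every $\mathfrak m\in\mathcal M$ and for every $k\ge1$, each $f\in\mathcal H$ is within $e^{-k}$ in $L^2(G)$ of an $N_0$-admissible branch polynomial of size at most $Ck^p$.*

*Proof.* We allow complex coefficients. For real $f$, one can take real parts at the end.

Let $\mathrm P(k,m)$ be the statement that accuracy $e^{-k}$ is attained with size at most $m$ for all $\mathfrak m$ and $f$. We will find constants $J\ge3$ and $k_0$ such that, with $N_0=3J+1$,

$$\mathrm P(k,m)\ \Longrightarrow\ \mathrm P\big(2k,\,C_J(m+k)\big)\qquad(k\ge k_0). \tag{A5}$$

The set $\mathcal M\times\mathcal H$ is compact when $\mathcal H$ carries the uniform norm on $\Theta$. The error of a fixed branch polynomial is continuous on this set. Lemma 3 and a finite subcover therefore give $\mathrm P(k_0,m_0)$ for some $m_0$. Iterating (A5) then proves the lemma.

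Assume $\mathrm P(k,m)$. In the four steps below, only $C_J$ and the lower threshold for $k$ depend on $J$. Write $f^*(a,x)=\int s(\theta;a,x)f(\theta)\,dG(\theta)$.

*(a) Item polynomials of low degree.* Apply Lemma 1 to $U,Z,G$ with $\varepsilon=e^{-k/C}$, where $C$ is chosen so that $\sup_Z|q|\le e^{k/2}$. Approximate $q$ by means of $\mathrm P(k,m)$. For each $z\in Z$, this gives a branch polynomial $f_z$ of size at most $m+k$ with

$$|f_z^*-s(z;\cdot)|\le Ce^{-k/C}\quad\text{on }V_{\rho_0}.$$

Put $K=\lfloor k/C_2\rfloor$ for a large constant $C_2$. For $i,l\le K$, take the trilinear form of Lemma 2, replace each $s(z)$ by $f_z^*$, and divide by $x$. Call the result $\hat e_{il}$. Then

$$|\hat e_{il}-e_{il}|\le Ce^{-K}\ \text{ on }\Delta,\qquad|\hat e_{il}-e_{il}|\le e^{C_3K}\ \text{ on }V_{\rho_0}.$$

Take the geometric mean of the two coefficient bounds in (F1), with weight $\eta=1/(2C_3+2)$ on the second. The $(i',l')$ coefficient of $\hat e_{il}-e_{il}$ is then at most $Ce^{-K/2}\rho_0^{-\eta(i'+l')}$.

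Put $\rho=\rho_0^{\eta/2}$ and $\|h\|_\rho=\sum|h_{il}|\rho^{i+l}$. This norm is submultiplicative, because $2T_iT_j=T_{i+j}+T_{|i-j|}$. We have shown that

$$\|\hat e_{il}-e_{il}\|_\rho\le Ce^{-K/2}\qquad(i,l\le K). \tag{A6}$$

*(b) Multiplying the degree.* For $i>K$ we have $T_i=2T_KT_{i-K}-T_{|i-2K|}$. By induction on $J$, each $T_i$ with $i\le JK$ is a combination of products of $J$ Chebyshev polynomials of degree at most $K$. Each product has total degree at most $i$, and the absolute coefficients sum to at most $3^J$.

So each $e_{il}$ with $i,l\le JK$ is a combination of $J$-fold products of the $e_{i'l'}$ with $i',l'\le K$. Replace every factor by $\hat e_{i'l'}$ and call the result $Se_{il}$. By (A6), for large $k$,

$$\|Se_{il}-e_{il}\|_\rho\le9^J\{(1+Ce^{-K/2})^J-1\}\rho^{i+l}\le\tfrac12\|e_{il}\|_\rho.$$

Extend $S$ linearly, and let $\Pi$ truncate a Chebyshev series to $i,l\le JK$. Then $\Pi S$ is invertible on the range of $\Pi$, with an inverse of norm at most 2.

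Given $h$, put $\hat h=S(\Pi S)^{-1}\Pi h$. Then $\|\hat h-h\|_\rho\le4\|h\|_\rho$ and $\Pi(\hat h-h)=0$. Hence

$$\sup_\Delta|\hat h-h|\le4\rho^{-JK}\|h\|_\rho. \tag{A7}$$

By construction, $x^J\hat h$ is a combination of products of exactly $3J$ functions $f_z^*$.

*(c) Returning to abilities.* Let $f\in\mathcal H$ and fix $\rho_1\in(\rho,\rho_0)$. Use (F1) to approximate $f/y$ by a polynomial in $1-y$. Then extract the coefficients in (A2) by Cauchy's formula on a small fixed circle. This gives

$$\sup_{\theta\in\Theta}\Big|f(\theta)-\sum_j\mu_js(\theta;\zeta_j)\Big|\le e^{-3k},\qquad\zeta_j\in V_{\rho_1},\qquad\sum_j|\mu_j|\le e^{Ck}.$$

Let $F_J$ be the $(a,x)$-marginal of the measure $(1-c)^{3J+1}x^J\,dF$. By (C2), it dominates $1/C_J$ times Lebesgue measure on a square whose side does not depend on $J$. Apply Lemma 1 to $V_{\rho_0}$, $\overline{V_{\rho_1}}$ and $F_J$ at each $\zeta_j$, and sum with weights $\mu_j$. Using (F1), we obtain a function $h$ with

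$$\|h\|_\rho\le C_Je^{C_4k},\qquad\sup_{\theta\in\Theta}\Big|f(\theta)-\int s(\theta;\cdot)\,h\,dF_J\Big|\le2e^{-3k}.$$

*(d) Closing the recursion.* The constants $C_2,C_4,\rho$ do not depend on $J$. Choose $J\ge3$ with $J\log\rho\ge2C_2(C_4+3)$. By (A7), replacing $h$ by $\hat h$ in the last integral adds an error of at most $C_Je^{-3k}$. For large $k$, the total error is below $e^{-2k}$.

The function $\int s(\theta;\cdot)\hat h\,dF_J$ is a combination of expressions (A4) with $j=3J$. It is therefore an $N_0$-admissible branch polynomial. Its branches have at most $3J(m+k)+3J+1$ edges. Its absolute coefficients sum to at most $2\|h\|_\rho\,9^Je^{CJK}e^{3J(m+k)}$. This proves (A5). ∎

**Proof of Theorem 1**

We prove (ii) first. Call a quantity *negligible* if it is at most $C\exp(-M^{1/C})$. Fixed positive powers of negligible quantities are negligible, and so are their products with powers of $M$.

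*(a) Transferring approximations between the models.* By Lemma 4 under $\mathfrak m$, there are real branch polynomials $f_j$ of size at most $m_1=Ck^p$ such that

$$f_0=1,\qquad\|f_j-u^j\|_{L^2(G)}\le e^{-k}.$$

Put $r_j=f_{j+1}-uf_j$, so that $\|r_j\|_{L^2(G)}\le2e^{-k}$. Under $\tilde{\mathfrak m}$, the same expression is $\tilde r_j=\tilde f_{j+1}-\tilde u\tilde f_j$, which is bounded by $2e^{m_1}$ on $Z$.

By Lemma 4 under $\tilde{\mathfrak m}$, there is a real branch polynomial $w_j$ of size at most $m_2=Ck^{p^2}$ with $\|\tilde w_j-\tilde r_j\|_{L^2(\tilde G)}\le e^{-k}$. We may assume $m_2\ge m_1\ge k$. Take $k=\lfloor M^{1/p^2}/C\rfloor$, with $C$ so large that $8m_2+8\le M/2$.

The integrals $\int w_j^2\,dG$ and $\int w_jr_j\,dG$ are combinations of probabilities of admissible trees, because the root has degree at most 3. These trees have at most $M$ edges, and the absolute coefficients sum to at most $e^{M/2}$. So each integral changes by at most $e^{-M/2}\le e^{-2k}$ between the two models. With $X=\|\tilde w_j\|_{L^2(\tilde G)}$, the Cauchy–Schwarz inequality gives

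$$X^2\le\int\tilde w_j\tilde r_j\,d\tilde G+e^{-k}X\le2e^{-k}(X+e^{-k})+e^{-2k}+e^{-k}X.$$

Hence $X\le4e^{-k}$ and $\|\tilde r_j\|_{L^2(\tilde G)}\le5e^{-k}$. By induction on $j$,

$$\|\tilde f_j-\tilde u^j\|_{L^2(\tilde G)}\le5je^{-k}.$$

Now consider, for exponents at most $k$, the quantities

$$\int u^j\,dH_i\qquad\text{and}\qquad\int\prod_{l=1}^8\Big\{\int Q(\theta;\gamma)u(\theta)^{j_l}\,dG(\theta)\Big\}\,dF(\gamma). \tag{A8}$$

Replacing each $u^j$ by $f_j$ changes them negligibly under either model, since $H_i\le2G$ and $\tilde H_i\le2\tilde G$. After this replacement they are combinations of admissible tree probabilities with the same bounds as above. Thus the quantities (A8) differ negligibly between the two models.

*(b) From moments to functions.* Call a smooth function $\psi$ on $[0,1]^D$, $D\le8$, *tame* if its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. This Gevrey class contains cutoff functions and is closed under products. Its members have Chebyshev coefficients bounded by $C\exp(-\sqrt j/C)$ in total degree $j$.

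Suppose that a signed measure of bounded variation has all moments of degree at most $k$ in each variable bounded by a negligible $\varepsilon$. Truncate the Chebyshev series of a tame $\psi$ at degree $\min\{k,C^{-1}\log(1/\varepsilon)\}$. This shows that the integral of $\psi$ against the measure is negligible.

Let $\pi$ and $\tilde\pi$ be the laws of $u$ under $G$ and of $\tilde u$ under $\tilde G$. Define

$$\Psi(v_1,\dots,v_8)=\int\prod_{l=1}^8Q(u^{-1}(v_l);\gamma)\,dF(\gamma),$$

and define $\tilde\Psi$ likewise. By (A8), the preceding paragraph applies to the three signed measures

$$\pi-\tilde\pi,\qquad\pi^{\otimes8}-\tilde\pi^{\otimes8},\qquad\Psi\pi^{\otimes8}-\tilde\Psi\tilde\pi^{\otimes8}.$$

On any fixed compact interval, $|u'|$ and $|\tilde u'|$ lie between two positive constants. Both functions are holomorphic and bounded in a strip, so their inverses are analytic with uniform bounds on the images of that interval.

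By (C2), $\pi$ dominates $1/C$ times Lebesgue measure on an interval $I$ of length $1/C$. Test $\pi-\tilde\pi$ against cutoffs in the two outer quarters of $I$. For large $M$, the measure $\tilde\pi$ charges both quarters. Hence the interval $\tilde u(\Theta)$ contains the middle half $I_1$ of $I$.

Let $\chi\ge0$ be a tame cutoff supported in $I_1$ and equal to 1 on the middle quarter $I_2$ of $I$. Put $\psi=\chi^{\otimes8}(\Psi-\tilde\Psi)$. Both $\psi$ and $\psi\tilde\Psi$ are tame. Hence

$$\int\psi\Psi\,d\pi^{\otimes8},\qquad\int\psi\tilde\Psi\,d\tilde\pi^{\otimes8},\qquad\int\psi\tilde\Psi\,d\pi^{\otimes8}$$

differ negligibly. Subtracting the third from the first shows that $\Psi-\tilde\Psi$ is negligible in $L^2(I_2^8)$.

On $I_3=u^{-1}(I_2)$, define $\varphi=\tilde u^{-1}\circ u$. It takes values in $\Theta$, and $1/C\le\varphi'\le C$. We have shown that

$$\int\prod_{l=1}^8Q(\theta_l;\gamma)\,dF-\int\prod_{l=1}^8Q(\varphi(\theta_l);\gamma)\,d\tilde F \tag{A9}$$

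is negligible in $L^2(I_3^8)$. Its derivatives of each fixed order are bounded. By the Gagliardo–Nirenberg interpolation inequality, its derivatives of each fixed order are uniformly negligible as well.

*(c) The change of scale is nearly affine.* For a positive function $q$ with $q'<0$, direct differentiation gives

$$\mathcal W(q):=q^2(q'q'''-q''^2)-2qq'^2q''+2q'^4=q^2q'^2\,\big[\log\{(1/q)'\}\big]''.$$

By (1), $\mathcal W(Q)=0$ for every item. For $q=Q\circ\varphi$, the last factor equals $a\varphi''+(\log\varphi')''$, and $q^2q'^2\ge1/C$ on $I_3$.

The polynomial $\mathcal W^2$ is homogeneous of degree 8. So its average over items is a fixed combination of partial derivatives of the averaged eightfold product, taken on the diagonal. By (A9),

$$\int\{a\varphi''+(\log\varphi')''\}^2\,d\tilde F$$

is negligible, uniformly on $I_3$. This integral is at least $\varphi''^2\operatorname{Var}_{\tilde F}(a)$, and the variance is at least $1/C$ by (C2). Hence $\varphi''$ is negligible.

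Let $\phi$ be the tangent line of $\varphi$ at the midpoint of $I_3$. The coefficients of $\phi$ and $\phi^{-1}$ are bounded, and $u-\tilde u\circ\phi$ is negligible on $I_3$. This function is holomorphic and bounded in a fixed strip. By (F2), it is negligible on every fixed compact interval. This gives the first bound in (3).

Let $H_i^\circ$ be the image of $\tilde H_i$ under $\phi^{-1}$. By the bound just proved and (A8), the first $k$ moments of $u$ under $H_i$ and $H_i^\circ$ differ negligibly. Both distributions are supported in a fixed compact interval $\Theta^+$. For $f$ as in the theorem, $f\circ u^{-1}$ extends from $u(\Theta^+)$ to a tame function. This gives the second bound in (3). A sufficiently small $\beta$ absorbs the constants when $M$ is large.

*(d) Part (i).* Repeat the argument with Lemma 3 in place of Lemma 4. Only 8-admissible trees occur, and their probabilities are now equal, so no size bounds are needed. Letting $k\to\infty$ in (a) shows that all the quantities (A8) are equal under the two models. Every quantity called negligible in (b) and (c) is then zero. Thus $u$ has the same law under $H_i$ and $H_i^\circ$, which gives $H_i=H_i^\circ$. ∎

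**Proof of Theorem 2**

**Lemma 5.** *For all $\mathfrak m\in\mathcal M$ and $\gamma,\gamma'\in\Gamma$, we have $\|\gamma-\gamma'\|\le C\|\Lambda(\gamma)-\Lambda(\gamma')\|$.*

*Proof.* The function $1/Q$ is a linear combination of $1$ and $e^{a\theta}$. A nonzero combination of $1,e^{a\theta},e^{a'\theta}$, or of $1,e^{a\theta},\theta e^{a\theta}$, has at most two real zeros by Rolle's theorem.

Let $q$ be the difference of two distinct curves (1), or the derivative of (1) in a nonzero parameter direction. Then $q$ has at most two real zeros. Since $u$ is strictly monotone, some polynomial in $u$ of degree at most 2 has the same sign as $q$ outside a finite set. By (C2), the integrals $\int qu^k\,dH_1$, $k=0,1,2$, cannot all vanish.

If the lemma failed, there would be a sequence of models and pairs along which $\|\Lambda(\gamma)-\Lambda(\gamma')\|/\|\gamma-\gamma'\|\to0$. Along a subsequence the models converge, and $\{Q(\cdot;\gamma)-Q(\cdot;\gamma')\}/\|\gamma-\gamma'\|$ converges uniformly on $\Theta$ to a nonzero multiple of such a $q$. All three integrals would then vanish in the limit, a contradiction. ∎

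*Part (i).* In Step (2), an item is shown $\lambda$ times as the target and $2\lambda$ times as a companion. In Step (1), it fills at most one vertex and is shown at most $N_0$ times. No examinee answers more than three items in either step.

There are at most $4^{M_g+1}$ rooted trees with at most $M_g$ edges. So Step (1) needs at most $n_g^{0.3}$ vertices when $C_*$ is large. Also $n_g\ge(g+g_0)^{200}>2\lambda$. Both steps can therefore be carried out. Finally, (4) gives $n_{g+1}/n_g\to1$, so

$$n_g+n_{g+1}+n_{g+2}=o(n_0+\dots+n_{g-1}).$$

*Part (ii).* Let $\mathfrak m_g=(F^{(g)},H^{(g+1)},H^{(g+2)})\in\mathcal M$. Suppose that Step (1) sampled days with replacement and made a fresh latent draw each time. The copies would then be independent, and each would have all responses incorrect with probability $p_{\tau,i}(\mathfrak m_g)$. The actual scheme can be coupled with this one outside an event of probability at most $n_g^{0.6}/n_g$.

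We have $e^{-M_g}\ge n_g^{-1/50}$. Hoeffding's inequality and a union bound therefore give

$$\max_{\tau,i}|\hat p_{\tau,i}-p_{\tau,i}(\mathfrak m_g)|\le\tfrac12e^{-M_g}$$

on an event $E_g$ of probability at least $1-n_g^{-1/3}$.

On $E_g$, the fitted model and $\mathfrak m_g$ satisfy the hypothesis of Theorem 1 (ii). By (4), the resulting error is at most $\varepsilon_g=(g+g_0)^{-2}$. Apply (3) with $f(\theta)=\theta$ and $f(\theta)=\theta^2$. Since the variances are bounded below, we get

$$\|\phi^{-1}\circ A_{\tilde H_i}-A_{g+i}\|\le C\varepsilon_g,\qquad i=1,2. \tag{A10}$$

All the maps $A_g$ and their inverses are uniformly bounded. The map $\phi$ cancels in $A_{\tilde H_1}^{-1}\circ A_{\tilde H_2}$, so Step (3) gives

$$\hat A_{g+2}\circ A_{g+2}^{-1}=(\hat A_{g+1}\circ A_{g+1}^{-1})\circ D_g,\qquad\|D_g-\mathrm{id}\|\le C\varepsilon_g.$$

Represent affine maps by $2\times2$ matrices and multiply. On $E=\bigcap_gE_g$,

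$$\sup_g\|\hat A_g-A_g\|\le C\Big\{\exp\Big(C\sum_g\varepsilon_g\Big)-1\Big\}\le C/g_0. \tag{A11}$$

For large $C_*$, this is at most $d$, and $P(E)\ge1-\alpha/3$. By the Borel–Cantelli lemma, all but finitely many $E_g$ occur almost surely. Hence the product of the $D_g$ converges almost surely.

*Part (iii).* Let item $t$ belong to period $g$, and let $\Lambda$ be the map (2) for $\mathfrak m_g$. On $E$, (A10) and (A11) give $\|\psi_g-\phi^{-1}\|\le C/g_0$. Applying (3) with $f=Q(\cdot;\gamma)u^k$ then yields

$$\sup_\Gamma\|\hat\Lambda-\Lambda\|\le C/g_0.$$

By the definition of $\hat\gamma_t$ and Lemma 5,

$$\|\hat\gamma_t-\gamma_t\|\le C\|W_t-\Lambda(\gamma_t)\|+C/g_0\quad\text{on }E.$$

Condition on $\gamma_t$. Its $\lambda$ examinees and $2\lambda$ companions can be coupled with independent draws from $H^{(g+1)}$ and $F^{(g)}$. The coupling fails with probability at most $C\lambda^2/n_g\le\alpha/3$. Under independent draws, $W_t$ is an average of $\lambda$ independent vectors in $[0,1]^3$ with mean $\Lambda(\gamma_t)$. For large $C_*$, Hoeffding's inequality makes the first term above at most $d/2$ with probability at least $1-\alpha/3$. The second term is also at most $d/2$. A union bound completes the proof. ∎

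**Proof of Theorem 3**

Let $G_0$ be uniform on $[-\sqrt3,\sqrt3]$, and let $F_0$ be uniform on $[a_0,a_1]\times[-1,1]\times\{0\}$. For small $\kappa$, all distributions below satisfy (C1) and (C2). Response probabilities stay in a compact subset of $(0,1)$. So changing $\theta-b$ by $h$ contributes at most $Ch^2$ per response to the Kullback–Leibler divergence. By the chain rule, these contributions add under any adaptive design.

*Parts (i) and (ii).* Use $(F_0,G_0)$ on every day, except that $F_1=\frac12F_0+\frac14\delta_\gamma+\frac14\delta_{\gamma'}$, where $\|\gamma-\gamma'\|>2d$. Property (iii) of Theorem 2 yields a test of $\gamma_1=\gamma$ against $\gamma_1=\gamma'$ whose two error probabilities sum to at most $4\alpha$.

First let $\gamma$ and $\gamma'$ differ only by $3d$ in difficulty. The divergence is at most $CNd^2$. The Bretagnolle–Huber inequality gives $4\alpha\ge\frac12\exp(-CNd^2)$, which proves (i).

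Next take $\gamma=(a_0,0,0)$ and $\gamma'=(a_1,0,0)$, and suppose that each examinee answers only one item. By the symmetry of $G_0$, each response to item 1 is a fair coin given all earlier data, under either hypothesis. The two hypotheses then give the same law, so $4\alpha\ge1$. This contradiction proves (ii).

*Part (iii).* Suppose that the series diverges. For a large $T$, put $S=\sum_{t=1}^TL(t)^{-2}$ and

$$h_t=S^{-1}\sum_{1\le j\le\min(t,T)}L(j)^{-2}.$$

Compare the constant sequence $(F_0,G_0)$ with the sequence in which the abilities and the difficulty of day $t$ are shifted by $h_t$. Condition on the unshifted latent values, which have the same law in both cases.

In a response to item $t$, the value of $\theta-b$ changes by at most $h_{t+L(t)}-h_t$. This is at most $1/\{SL(t)\}$, and it is zero for $t\ge T$. If there are $t_0$ start-up days, the total divergence is therefore at most

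$$CN(S+t_0)/S^2,$$

which tends to zero as $T\to\infty$.

Since $h_T=1$, comparing $\hat b_T$ with the unshifted difficulty of item $T$ distinguishes the two cases with both error probabilities at most $\alpha$. For large $T$, this contradicts Pinsker's inequality. ∎
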